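# A Short Proof of the Existence and Boundedness of a Homotopy Solution Path for Quasi-monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that a homotopy solution path for a continuous, quasi-monotone, strictly feasible complementarity problem exists, and is bounded for parameter values away from zero, under two properness conditions. We prove their theorem from one elementary estimate and one application of Brouwer's fixed point theorem on a box. The proof needs neither properness condition, and it bounds the whole path, with an explicit bound on the $x$-component.

**Keywords:** Complementarity problems, homotopy solution paths, quasi-monotone mappings, Brouwer's fixed point theorem.

## 1. Introduction

Vectors in $R^n$ are columns, $x^Ty$ is their inner product, and $\|x\|$ is the Euclidean norm. The inequalities $x\ge 0$ and $x>0$ are meant componentwise, and the index $i$ always runs over $1,\dots,n$.

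For a continuous map $f:R^n\to R^n$, the nonlinear complementarity problem NCP($f$) asks for a vector $x$ with

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0 .$$

The problem is *strictly feasible* if $f(u)>0$ for some $u>0$.

Fix a starting point $(x^0,y^0)>0$. For $\mu\in(0,1)$, put

$$g_\mu(x)=\mu f(x)+(1-\mu)y^0 .$$

The homotopy studied by Zhao and Li [10], a special case of the framework of Kojima, Megiddo and Mizuno [6], has the set of positive zeros

$$\mathcal T(\mu)=\{(x,y)>0:\ y=g_\mu(x),\ \ x_iy_i=(1-\mu)x_i^0y_i^0\ \text{ for all } i\}. \tag{1}$$

Two properties of this set are of interest.

**(P₁)** $\mathcal T(\mu)$ is nonempty for every $\mu\in(0,1)$.

**(P₂)** $\bigcup_{\mu\in[\hat\mu,1)}\mathcal T(\mu)$ is bounded for every $\hat\mu\in(0,1)$.

When both hold, points chosen from $\mathcal T(\mu)$ have accumulation points as $\mu\to1$. By (1), each accumulation point gives a solution of NCP($f$).

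The main result of [10], Theorem 3.1 there, concerns continuous, quasi-monotone, strictly feasible problems. It gives (P₁) under one properness condition and (P₂) under a slightly stronger one. Its proof, the only one we know of, follows the method of [9, 11]. It rewrites (1) with a smoothed Fischer–Burmeister function and uses topological degree to show that an exceptional family exists if $\mathcal T(\mu)$ is empty. Two lemmas on subsequences then exclude such families, and a separate argument gives (P₂). In related work, Isac and Németh [4] study interior bands of approximate solutions under an asymptotic coercivity condition, and Jong and Kim [5] bound a different homotopy, for smooth maps, by a sign condition on $f(x)^T(x-u)$.

In this paper we solve (1) directly, as a fixed point equation truncated to a box. A single estimate shows both that the truncation is inactive and that the path is bounded. Its ingredients have precedents. Pairing the equation with $x-u$, and applying quasi-monotonicity at the strictly feasible point $u$, are taken from [10]. Solving a problem on a compact set and then showing that the added constraints are inactive is classical [3, 8]; see also [1, Section 2.2]. Fixed point maps built from componentwise reciprocals are familiar from matrix scaling [7]. What we add is the observation that the resulting estimate is uniform in $\mu$ and survives truncation from above. This removes both the sequence analysis and the properness conditions.

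Section 2 contains the estimate. Section 3 proves the theorem and compares it with [10], and Section 4 concludes.

## 2. An a priori estimate for $\mathcal T(\mu)$

We begin with a definition and the only outside result that the proof uses.

**Definition 2.1.** A map $f:R^n\to R^n$ is *quasi-monotone* if, for all $x,z\in R^n$,

$$f(z)^T(x-z)>0\quad\Longrightarrow\quad f(x)^T(x-z)\ge0 .$$

**Lemma 2.1** (Brouwer; see [1, Section 2.1]). *Every continuous map of a nonempty compact convex subset of $R^n$ into itself has a fixed point.*

Given $u>0$ with $f(u)>0$, define

$$\rho=\max_{i}\ \max\left\{\frac{f(u)^Tu}{f_i(u)},\ \frac{(y^0)^T(u+x^0)}{y_i^0}\right\}. \tag{2}$$

This number does not depend on $\mu$, and $u_i\le\rho$ for all $i$.

**Lemma 2.2.** *Let $f$ be quasi-monotone, let $u>0$ satisfy $f(u)>0$, and let $\mu\in(0,1)$. If $x\ge0$ and*

$$g_\mu(x)^T(x-u)\le(1-\mu)(x^0)^Ty^0, \tag{3}$$

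*then $x\in[0,\rho]^n$.*

*Proof.* If $f(u)^T(x-u)\le0$, then $f_i(u)x_i\le f(u)^Tx\le f(u)^Tu$ for all $i$. Otherwise $f(x)^T(x-u)\ge0$ by quasi-monotonicity. Dropping this term from (3) and dividing by $1-\mu$ gives $y_i^0x_i\le (y^0)^Tx\le(y^0)^T(u+x^0)$ for all $i$. In both cases $x_i\le\rho$. □

## 3. Existence and boundedness for quasi-monotone problems

We can now prove the main result.

**Theorem 3.1.** *Let $(x^0,y^0)>0$, let $f:R^n\to R^n$ be continuous and quasi-monotone, and suppose that $f(u)>0$ for some $u>0$. Then $\mathcal T(\mu)\neq\emptyset$ for every $\mu\in(0,1)$, and $\bigcup_{\mu\in(0,1)}\mathcal T(\mu)$ is bounded. Every $(x,y)$ in this union satisfies $x\in[0,\rho]^n$, with $\rho$ given by (2).*

*Proof.* Fix $\mu\in(0,1)$, and write $g=g_\mu$ and $a_i=(1-\mu)x_i^0y_i^0>0$.

*Boundedness.* If $(x,y)\in\mathcal T(\mu)$, then $g(x)^T(x-u)=y^T(x-u)\le y^Tx=\sum_i a_i$, which is (3). By Lemma 2.2, $x\in[0,\rho]^n$. Hence $y=g(x)$ is a convex combination of $y^0$ and a point of the compact set $f([0,\rho]^n)$. Neither bound depends on $\mu$.

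*Existence.* Choose $r>\rho$ and define

$$\Phi_i(x)=\frac{a_i}{\max\{g_i(x),\,a_i/r\}} .$$

The map $\Phi$ is continuous and sends $[0,r]^n$ into $(0,r]^n$, so it has a fixed point $x$ by Lemma 2.1. Put $y_i=\max\{g_i(x),a_i/r\}$. Then $(x,y)>0$ and $x_iy_i=a_i$, and

$$g_i(x)\le y_i,\quad\text{with equality unless } x_i=r. \tag{4}$$

Since $r>u_i$, it follows from (4) that

$$g_i(x)(x_i-u_i)\le y_i(x_i-u_i)\le a_i\quad\text{for all } i .$$

Summing over $i$ gives (3), so $x_i\le\rho<r$ for all $i$ by Lemma 2.2. Now (4) gives $y=g(x)$, and therefore $(x,y)\in\mathcal T(\mu)$. □

To compare this with [10], we recall the two properness conditions imposed there. Each requires

$$\limsup_{k\to\infty}\ \max_i\, x_i^kf_i(x^k)=\infty \tag{5}$$

for certain sequences $x^k>0$ with $\|x^k\|\to\infty$.

- Condition 3.1 of [10], used for (P₁), requires (5) whenever $\{f(x^k)\}$ is bounded.
- Condition 3.2 of [10], used for (P₂), requires (5) whenever $\{f(x^k)\}$ is bounded below and $\{f_i(x^k)\}$ is bounded for each $i$ with $x_i^k\to\infty$.

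Theorem 3.1 above gives (P₁) and (P₂) without either condition, so it contains Theorem 3.1 of [10]. It also applies to more maps. For $n=1$, every positive function is quasi-monotone. Thus $f(x)=e^{-x}$ satisfies our hypotheses, while the sequence $x^k=k$ violates both conditions.

**Remark 3.1.** Lemma 3.1 of [10] shows that their Condition 3.2 gives (P₂) for any continuous $f$, even without quasi-monotonicity or strict feasibility. We do not use this fact, but we include their argument for completeness. Put $\lambda=(1-\mu)/\mu$, which is bounded for $\mu\in[\hat\mu,1)$. On $\mathcal T(\mu)$ we have

$$f_i(x)=\lambda y_i^0\left(\frac{x_i^0}{x_i}-1\right).$$

Along a sequence of such points with $\|x^k\|\to\infty$, the values $f(x^k)$ are therefore bounded below, and $f_i(x^k)$ is bounded when $x_i^k\to\infty$. But $x_if_i(x)\le\lambda x_i^0y_i^0$, which contradicts (5). So $x$ stays bounded, and by continuity so does $y=g_\mu(x)$.

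**Remark 3.2.** It is asked in [10] whether $\mathcal T(\mu)$ is single-valued and continuous. It need not be, even under both properness conditions. Take $n=1$, $x^0=y^0=1$ and

$$f(x)=\begin{cases}2, & x\le 1/3,\\ 1/x-1, & 1/3\le x\le 1/2,\\ 1, & x\ge1/2.\end{cases}$$

Since $f\ge1$, the problem is quasi-monotone and strictly feasible, and (5) always holds. System (1) reduces to $\mu xf(x)=(1-\mu)(1-x)$ with $x>0$. Its only solution is $x=1-\mu$ for $\mu<1/2$, and $x=(1-\mu)/(1+\mu)$ for $\mu>1/2$. For $\mu=1/2$, every $x\in[1/3,1/2]$ is a solution. Hence $\mathcal T$ is multivalued and has no continuous selection on $(0,1)$.

## 4. Conclusions

For a continuous quasi-monotone map, strict feasibility alone makes every set $\mathcal T(\mu)$ nonempty and their union over $(0,1)$ bounded. Both facts come from inequality (3), which holds at the points of the path and at the fixed points of the truncated map $\Phi$. Letting $\mu\to1$ also recovers the known solvability of such problems [2].
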